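# THE VALUE OF TIMING IN RESTLESS BANDITS WITH DELAYED-DIFFUSED EXTERNALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a restless bandit with delayed-diffused externality, an activation releases exposure that spreads over a graph in later periods. The Propagation-Adjusted Index (PAI) values this exposure through a resolvent, which adds up what reaches each arm over all arrival times. We ask how much a controller can gain by staggering activations so that their spillovers arrive together. With $N$ arms and budget $M$, the gain over the best steady state can be a factor of order $N/M$ on a directed network. On undirected networks with equal injections, we prove that the worst case is $\Theta(\log^{3/2}(eN/M))$, however long exposure is allowed to persist. Moreover, with a budget larger by $O(\varepsilon^{-2}\log^{3/2}(eN/M))$, one fixed set of arms ranked by the resolvent matches the weighted exposure of every schedule to within $1+\varepsilon$. The gain from timing equals the worst-case approximation ratio of PAI under seasonal rewards. It is also the least amplification at which a delay-free model bounds the optimal value for all monotone arms.

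## 1 INTRODUCTION

Restless multi-armed bandits (RMABs) describe the repeated allocation of $M$ interventions among $N$ evolving arms (Whittle, 1988). Networked versions let an intervention affect neighboring arms (Ou et al., 2022; Herlihy & Dickerson, 2023). Anonymous (2026) introduced the Delayed-Diffused Externality RMAB (DDE-RMAB), in which this effect is an exposure field that decays and diffuses. Their policy, PAI, freezes the current marginal values of exposure and applies a graph resolvent to them.

This construction discards **timing**. An activation is scored as though each arm will keep its present need for exposure indefinitely. When exposure matters at a deadline, in a season, or above a threshold, a controller can do something else. It can activate distant arms first and nearby arms last, so that the spillovers of many periods' budgets coincide.

Two lines of work bear on this possibility. The analysis of PAI assumes slowly drifting marginal values, and its additive error grows with the memory of the exposure (Anonymous, 2026). In network control, Nozari et al. (2019) give conditions under which a moving actuator outperforms a fixed one for a controllability objective. We know of no result that determines the worst-case gain from timing for budgeted diffusion. This leads to our question:

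> *How much can be gained by timing activations, and how much extra budget makes timing unnecessary?*

Write $L=\log(eN/M)$. On undirected networks, the answer to both parts is a factor of order $L^{3/2}$. Informally, delays can matter across about $L$ doublings of time, and within each doubling an undirected diffusion can separate about $\sqrt L$ arrival times. Our contributions are as follows.

- **A measure of the value of timing.** We define a timing ratio and show that it exactly governs reachable exposure, a delay-free relaxation, and the performance of PAI under seasonal rewards.
- **Bounds independent of memory.** On undirected networks with equal injections, the ratio is $O(L^{3/2})$. It falls to $1+\varepsilon$ when the fixed allocation has budget $O(\varepsilon^{-2}ML^{3/2})$. A companion theorem covers reversible networks and unequal injections.
- **Matching networks.** The exponent $3/2$ is attained, even when only one arm's exposure matters. Directed networks can have ratio of order $N/M$.

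## 2 DDE-RMABs

**Network and memory.** Let $P$ be a nonnegative $N\times N$ matrix with unit row sums, and let $\alpha\in[0,1)$. Put
$$A=\alpha P,\qquad G=(I-A)^{-1},\qquad T=(1-\alpha)^{-1}.$$
We call $T$ the memory. The network is *undirected* if $P=P^\top$. It is *reversible* if $\pi_iP_{ij}=\pi_jP_{ji}$ for some $\pi>0$. The row-normalized adjacency matrices in the experiments of Anonymous (2026) are reversible, with $\pi$ the degree vector.

**Arms and exposure.** Arm $i$ has a finite state space, reward $r_i(s_i,a_i,z_i)$ and transition kernel $\mathbb P_i(\cdot\mid s_i,a_i,z_i)$. Transitions are conditionally independent. The controller chooses $a^t\in\{0,1\}^N$ with at most $M$ ones, where $1\le M\le N$. Exposure follows
$$z^0=0,\qquad z^{t+1}=A^\top z^t+\beta(s^t)\odot a^t. \tag{1}$$
Injections are nonnegative, and we write $\beta_i=\max_s\beta_i(s)>0$. They are *equal* if all $\beta_i$ coincide. The optimal total reward with discount $\gamma\in(0,1)$ is $V^\star$.

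**Steady states and reachable fields.** Let
$$\mathcal X_M=\Big\{x\in[0,1]^N:\sum_i x_i\le M\Big\},\qquad \operatorname{Top}_M(v)=\max_{x\in\mathcal X_M}\langle x,v\rangle .$$
For $v\ge0$, this is the sum of the $M$ largest entries. Holding an allocation $x$ fixed produces the steady state $\bar z(x)=G^\top(\beta\odot x)$. Under any policy, $z^t$ belongs to
$$\mathcal Z_M=\Big\{\sum_{0\le\tau<n}(A^\top)^\tau(\beta\odot x_\tau):\ n\ge0,\ x_\tau\in\mathcal X_M\Big\}.$$

**The index.** PAI activates the highest positive scores among
$$\Delta_i+\kappa\gamma\beta_i(s_i^t)\,[(I-\gamma A)^{-1}\nu^t]_i .$$
Here $\kappa>0$, and $\Delta_i$ and $\nu_i^t$ are the activation advantage and exposure derivative of a single-arm surrogate. The surrogate omits the impulse of the current activation.

## 3 THE TIMING RATIO

For an integer $M'\ge M$, define
$$\Gamma(M,M')=\sup_{w\ge0,\ w\ne0}\ \frac{\sum_{\tau\ge0}\operatorname{Top}_M(\beta\odot A^\tau w)}{\operatorname{Top}_{M'}(\beta\odot Gw)}. \tag{2}$$
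The numerator is $\sup_{z\in\mathcal Z_M}\langle w,z\rangle$, since a schedule may choose a separate set for each delay. The denominator is the best steady-state value with budget $M'$, attained by repeating the top set of the resolvent ranking. Subadditivity of $\operatorname{Top}_M$ and the inequality $\operatorname{Top}_{M'}\le (M'/M)\operatorname{Top}_M$ give
$$\Gamma(M,M)\ge1,\qquad \Gamma(M,M')\ge \tfrac{M}{M'}\,\Gamma(M,M). \tag{3}$$

### 3.1 FROM DELAYED TO DELAY-FREE CONTROL

Call an arm *monotone* if its states have a partial order under which, for each action, its reward is nondecreasing and its kernel is stochastically nondecreasing in $(s_i,z_i)$.

The *delay-free relaxation* with amplification $\chi>0$ keeps the arms, their initial state, and their budget-$M$ activations. In place of Eq. 1, the controller separately chooses $x^t\in\mathcal X_{M'}$ and obtains $z^{t+1}=\chi\bar z(x^t)$. Let $W^\star_\chi$ be its optimal value.

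**Proposition 1** (Operational meaning)**.** *For fixed $P,\alpha,\beta$, the following are equivalent.*

1. *$\chi\ge\Gamma(M,M')$.*
2. *Every $z\in\mathcal Z_M$ satisfies $z\le\chi\bar z(x)$ coordinatewise for some $x\in\mathcal X_{M'}$.*
3. *$V^\star\le W^\star_\chi$ for all monotone arms, initial states and discount factors.*

The second statement also applies to harmful exposure. Any nondecreasing convex measure of harm, at any time and under any policy, is at most its largest value over the amplified steady states of fixed sets.

### 3.2 THE APPROXIMATION RATIO OF PAI

In a *seasonal instance*, all arms cycle together through phases $k\in\mathbb Z_K$, starting from a uniformly random common phase. Injections do not depend on the phase. Arm $i$ earns $h_kw_iz_i$, where $h_k,w_i>0$.

We run PAI with fixed tie-breaking and with a surrogate whose exposure update is $z\mapsto\zeta z$, for a common $\zeta\in[0,1]$.

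**Proposition 2** (PAI under seasonal rewards)**.** *Fix $P,\alpha,\beta,\gamma$. Over seasonal instances, the supremum of*
$$\frac{\text{optimal expected return with budget }M}{\text{expected return of PAI with budget }M'}$$
*equals $\Gamma(M,M')$ evaluated at persistence $\gamma\alpha$.*

The seasonal weights may change arbitrarily fast, so this guarantee needs no drift assumption.

## 4 THEORETICAL ANALYSIS

Throughout, $C,C_0,c$ are positive universal constants, and $C,c$ may change between occurrences. Proofs are in Appendix C.

**Roadmap.** We first limit the share of a pulse that can arrive at any one delay. We then cover the entire late part of a pulse by a single inexpensive steady source. Finally, we decompose walks at their first exit from the set selected by the resolvent.

For $p\ge3$ and $n\ge0$, define
$$\lambda_p(n)=\frac{C_0}{n+1}\left(\sqrt p+\min\Big\{\frac{p}{\log p},\frac{p^3}{n+1}\Big\}\right),$$
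where $C_0\ge1$ is sufficiently large.

**Lemma 1** (Regularity in time)**.** *Let $B\ge0$ have row sums at most one and satisfy $\mu_iB_{ij}=\mu_jB_{ji}$ with $\mu>0$. Then $(I-B^2)B^n$ has norm at most $\lambda_p(n)$ on $\ell^p(\mu)$.*

**Lemma 2** (Pulse against steady state)**.** *Let $P$ be reversible, $x\ge0$ and $v=Gx$. Then*
$$\sum_{i:v_i>0}\pi_iv_i^2\left(\frac{(A^nx)_i}{v_i}\right)^p\le\lambda_p(n)^p\sum_i\pi_iv_i^2 .$$

**Lemma 3** (Summation over delays)**.** *If $1\le D\le e^p$, then*
$$\sum_{n\ge0}\min\{\lambda_p(n),D\alpha^n/T\}\le C\big(p+\sqrt p\min\{\log T,p\}\big).$$

**Lemma 4** (Covering the tail of a pulse)**.** *Let $P$ be undirected, $x\in\mathcal X_M$ and $m\ge0$. There is $y\ge0$ such that $A^nx\le Gy$ for all $n\ge m$, and*
$$\|y\|_1\le CM\min\Big\{\lambda_{3L}(m),\ \frac NM\frac{\alpha^m}{T}\Big\}.$$

The source $y$ may exceed one on some arms, so it need not be a feasible allocation. The exit decomposition removes this obstacle.

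**Theorem 1** (Undirected networks)**.** *Let $P$ be undirected with equal injections, and put*
$$\Sigma=L+\sqrt L\min\{\log T,L\}\le2L^{3/2}.$$
*For every $M'\ge M$ and $\varepsilon\in(0,1]$,*
$$\Gamma(M,M')\le1+\varepsilon+\frac{C\,\Sigma M}{\varepsilon M'}. \tag{4}$$
*In particular, $\Gamma(M,M)\le CL^{3/2}$, and $\Gamma(M,M')\le1+\varepsilon$ whenever $M'\ge C\varepsilon^{-2}ML^{3/2}$.*

Thus, on seasonal instances, PAI with this larger budget earns at least $1/(1+\varepsilon)$ of the optimal budget-$M$ return, for every $\alpha$ and $\gamma$.

**Theorem 2** (Reversible networks and unequal injections)**.** *Let $P$ be reversible and put*
$$\Lambda=N\,\frac{\pi_{\max}}{\pi_{\min}}\,\frac{\beta_{\max}}{\beta_{\min}} .$$
*For $\varepsilon\in(0,1]$, we have $\Gamma(M,M')\le1+\varepsilon$ whenever $M'\ge CM\log^{3/2}(e\Lambda/\varepsilon)$. Consequently, $\Gamma(M,M)\le C\log^{3/2}(e\Lambda)$.*

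**Scope.** Neither theorem assumes weak coupling, bounded degree or expansion. For the random walk on any unweighted undirected graph with equal injections, $\Lambda\le N^2$. Hubs therefore do not raise the bound above $O(\log^{3/2}N)$.

## 5 EXTREMAL NETWORKS

Injections are equal throughout this section.

**Proposition 3** (Directed networks)**.** *Every doubly stochastic $P$ satisfies $\Gamma(M,M)\le\min\{N/M,T\}$. Some permutation matrix attains at least one quarter of this bound.*

Permutation matrices satisfy the normalization assumed by Anonymous (2026). That normalization alone therefore cannot give a polylogarithmic bound.

**Theorem 3** (Matching undirected networks)**.** *Whenever $T\ge L^2$, some undirected $P$ satisfies*
$$\Gamma(M,M)\ge c\sqrt L\min\{\log T,L\}.$$
*If also $T\ge N/M$, the weight $w$ in Eq. 2 can be supported on one arm. Moreover, for infinitely many $N$, the random walk on some unweighted regular graph with loops has $\Gamma(1,1)\ge c\log^{3/2}N$ for a suitable $\alpha$.*

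The construction joins a target to chains of geometrically growing groups, with one chain for each time scale. Along each chain, order $\sqrt L$ starting points deliver their exposure in disjoint time windows.

Combining Theorems 1 and 3 with Eq. 3 gives the worst-case order. The constant term in the lower bound comes from $P=I$ and $w=e_1$.

**Corollary 1** (The value of timing)**.** *Uniformly in $N$ and $M'\ge M$,*
$$\sup_{P=P^\top,\ \alpha<1}\Gamma(M,M')=\Theta\!\left(1+\frac{M}{M'}\log^{3/2}\frac{eN}{M}\right).$$

## 6 CONCLUSION

A resolvent index ignores when spillovers arrive. On directed networks, this can cost a factor of order $N/M$. On undirected networks, the worst-case cost is $\Theta(\log^{3/2}(eN/M))$. For any fixed accuracy, a budget increase of that same order is sufficient, and in the worst case necessary, for a fixed allocation to replace timing.

## A NOTATION

| Symbol | Meaning |
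|---|---|
| $A$, $G$, $T$ | $\alpha P$, its resolvent, and the memory $1/(1-\alpha)$ |
| $M$, $M'$ | Budgets of the schedule and of the fixed allocation |
| $L$ | $\log(eN/M)$, with natural logarithm |
| $\mathbf 1$, $\mathbf 1_S$, $e_i$ | All-ones vector, indicator of $S$, and unit vector |

Inequalities, quotients, absolute values and positive parts of vectors are coordinatewise.

## B RELATED WORK

**Scheduling on networks.** For positive linear systems with box-constrained inputs, the peak gain equals the static gain (see Rantzer, 2015). This corresponds to $\Gamma(N,N)=1$. Our results measure how far the identity fails under a cardinality budget.

Nozari et al. (2019) trace the benefit of moving actuators to different nodes being central at different scales, and our lower bound uses that mechanism. Siami et al. (2018) construct sparse schedules that approximate full actuation. Both works use controllability Gramians as their objective. Coordinating delays to concentrate arrivals is known in network security as temporal lensing (Rasti et al., 2015).

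**Reversible Markov operators.** Lemmas 1 and 2 are tools built from established ideas. Analyticity of symmetric Markov semigroups on $L^p$ is due to Stein (1970), and the angle of order $p^{-1/2}$ is due to Liskevich & Perelmuter (1995). Our discrete-time proof uses the dilation idea of Rota (1962) and a two-point reduction in the spirit of Weissler (1979) and Kriegler (2011). Lemma 2 adds a Doob transform.

The closest probabilistic estimate is that of Norris et al. (2017). They bound the probability of first hitting a vertex at time $t$ by $O(\log N/t)$; see also Chiclana (2026). An estimate of that order would give exponent $2$ in our argument. They also construct hitting times of relative width $1/\sqrt{\log N}$, and each chain in Theorem 3 uses this phenomenon.

## C DETAILED PROOFS

### C.1 Proof of Proposition 1

*(1 ⇒ 2).* The set $\{y:y\le\chi\bar z(x)\text{ for some }x\in\mathcal X_{M'}\}$ is closed, convex and downward closed. A point $z\in\mathcal Z_M$ outside it is separated from it by some $w\ge0$. Then $\langle w,z\rangle>\chi\operatorname{Top}_{M'}(\beta\odot Gw)$, contradicting statement 1.

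*(2 ⇒ 3).* Let $V_n,W_n$ be the $n$-step optimal values of the two models. Products of stochastically monotone kernels preserve monotone functions, so $W_n$ is nondecreasing in $(s,z)$ by induction.

Assume $V_n\le W_n$ whenever $z\in\mathcal Z_M$. From such a state, let action $a$ lead to $z'\in\mathcal Z_M$, and choose $x$ with $z'\le\chi\bar z(x)$. The reward and the law of $s'$ agree in the two models, and
$$V_n(s',z')\le W_n(s',z')\le W_n(s',\chi\bar z(x)).$$
Hence $V_{n+1}\le W_{n+1}$. Let $n\to\infty$.

*(3 ⇒ 1).* Take constant injections and arms that count epochs, paying $w_iz_i$ at epoch $t$ only. These are monotone for the order given by equality. Then
$$V^\star=\gamma^t\sum_{\tau<t}\operatorname{Top}_M(\beta\odot A^\tau w),\qquad W^\star_\chi=\gamma^t\chi\operatorname{Top}_{M'}(\beta\odot Gw).$$
Cancel $\gamma^t$ and let $t\to\infty$. ∎

### C.2 Proof of Proposition 2

The surrogate value in phase $k$ is $w_iz_i\sum_{l\ge0}(\gamma\zeta)^lh_{k+l}$. Thus $\Delta_i=0$, and $\nu^t$ is a positive multiple of $w$. With $g_\tau=\beta\odot(\gamma A)^\tau w$, PAI repeats a top-$M'$ set of $\sum_\tau g_\tau$.

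By Eq. 1, the return of any policy is
$$\mathbb E\sum_t\gamma^{t+1}\Big\langle a^t,\sum_\tau h_{k_t+1+\tau}\,g_\tau\Big\rangle,$$
and each phase $k_t$ is uniform. Let $\bar h$ be the mean of $h$. Up to the common factor $\gamma/(1-\gamma)$, the returns of PAI and of the optimal policy are respectively
$$\bar h\operatorname{Top}_{M'}\Big(\sum_\tau g_\tau\Big)\qquad\text{and}\qquad\frac1K\sum_k\operatorname{Top}_M\Big(\sum_\tau h_{k+\tau}g_\tau\Big).$$
By subadditivity, the second is at most $\bar h\sum_\tau\operatorname{Top}_M(g_\tau)$. This proves the upper bound.

For the lower bound, take $h_0=1$ and $h_k=K^{-2}$ otherwise. The second expression is at least $K^{-1}\sum_{\tau<K}\operatorname{Top}_M(g_\tau)$, while $\bar h\le K^{-1}+K^{-2}$. Let $K\to\infty$. By continuity, strictly positive $w$ suffice in Eq. 2. ∎

### C.3 Proof of Lemma 1

We may assume that $B$ is stochastic. Otherwise, take two copies of the state space and split the missing mass of row $i$ equally between the two copies of $i$. The new matrix is stochastic and reversible, and it acts as $B$ on functions that change sign between the copies.

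Put $Q=B^2$, $R=(I+Q)/2$ and $E=I-Q$. Norms are on complex $\ell^p(\mu)$, where $B,Q,R$ are contractions. If an operator $X$ satisfies $\|X+\rho(I-X)\|\le1$ for all complex $|\rho|\le r$, then
$$\|(I-X)X^k\|\le\frac1{r(k+1)}. \tag{A.1}$$
This is Cauchy's estimate for the derivative of $(X+\rho(I-X))^{k+1}$ at $\rho=0$.

**Step 1: $X=Q$ admits $r=(\log p)/(8p)$.** Let $\Phi(y)=|1+y|^p-1-p\operatorname{Re}y$. We claim that $\Phi(\rho y)\le\Phi(y)$ for all $y\in\mathbb C$ and $|\rho|\le r$.

Bernoulli's inequality and Taylor's theorem give
$$\tfrac p2|y|^2\le\Phi(y)\le\tfrac{p^2}2|y|^2e^{p|y|}.$$
For $|y|\le4$, the claim follows from $pr^2e^{4pr}=(\log p)^2/(64\sqrt p)<1$. For $|y|>4$, we use $r<0.05$ and $p\ge3$ to obtain
$$\Phi(y)-\Phi(\rho y)\ge(0.75^p-0.3^p)|y|^p-1.05p|y|\ge|y|\Big(\frac{3^p-1.2^p}{4}-1.05p\Big)\ge0 .$$

Given $f$, let $g=Bf$. Averaging the claim with $y=f_i/g_j-1$, which has mean zero under $B_{j\cdot}$, gives
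$$\sum_iB_{ji}|g_j+\rho(f_i-g_j)|^p\le\sum_iB_{ji}|f_i|^p .$$
This also holds trivially when $g_j=0$. Now
$$(Qf+\rho Ef)_i=\sum_jB_{ij}\big(g_j+\rho(f_i-g_j)\big).$$
Jensen's inequality and reversibility give $\|Qf+\rho Ef\|\le\|f\|$.

**Step 2: $X=R$ admits $r=p^{-1/2}$.** The two-point inequality of Bonami (1970) states that, for real $a,b$ and $p\ge2$,
$$\tfrac12\big(|a+b|^p+|a-b|^p\big)\le\big(|a|^2+(p-1)|b|^2\big)^{p/2}.$$
It extends to complex $a,b$, because for fixed moduli the left side is nondecreasing in $|\operatorname{Re}a\bar b|$. Hence, for $|\rho|\le p^{-1/2}$,
$$|a+\rho b|^p+|a-\rho b|^p\le2(|a|^2+|b|^2)^{p/2}\le|a+b|^p+|a-b|^p. \tag{A.2}$$
We have
$$\big(Rf+\rho(I-R)f\big)_i=\sum_jQ_{ij}\Big(\frac{f_i+f_j}2+\rho\frac{f_i-f_j}2\Big).$$
Apply Jensen's inequality, symmetrize using $\mu_iQ_{ij}=\mu_jQ_{ji}$, and use A.2. This proves the contraction.

**Step 3: comparison.** By A.1,
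$$\|EQ^k\|\le\frac{8p}{(k+1)\log p},\qquad\|ER^k\|\le\frac{2\sqrt p}{k+1}. \tag{A.3}$$
Since $R^2-Q=E^2/4$,
$$EQ^k=ER^{2k}-\frac14\sum_{l=0}^{k-1}E^3R^{2l}Q^{k-1-l}.$$
In each summand, the exponent of $R$ or of $Q$ is at least $(k-1)/2$. Split that power into three nearly equal parts and pair each with one factor $E$. By A.3, the summand has norm at most $Cp^3/(k+1)^3$. Therefore
$$\|EQ^k\|\le\frac{C}{k+1}\Big(\sqrt p+\frac{p^3}{k+1}\Big).$$
Take the smaller of this bound and the first bound in A.3, with $k=\lfloor n/2\rfloor$. ∎

### C.4 Proof of Lemma 2

Since $Av\le v$ and $A$ is reversible, the support of $v$ is a union of components of $A$. On this support, set $B_{ij}=A_{ij}v_j/v_i$. This matrix has row sums at most one and is reversible for $\mu_i=\pi_iv_i^2$. Because $(I-A^2)v=x+Ax\ge x$,
$$0\le\frac{A^nx}{v}\le\frac{A^n(I-A^2)v}{v}=B^n(I-B^2)\mathbf 1 .$$
Apply Lemma 1 to the function $\mathbf 1$. ∎

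### C.5 Proof of Lemma 3

Put $k=n+1$. Splitting at $k=p^3$ gives
$$\sum_{k\ge1}\frac1k\min\{p/\log p,\ p^3/k\}\le Cp .$$
It remains to bound $\sqrt p\sum_{k\ge1}\min\{1/k,D\alpha^{k-1}/T\}$.

In this sum, the terms with $k\le T/D$ total at most $1$. Those with $k\ge1+pT$ total at most $D\alpha^{pT}\le De^{-p}\le1$. The others total at most
$$1+\log\frac{2pT}{\max\{1,T/D\}}\le1+\log(2p)+\min\{\log T,p\}.$$
Finally, $\sqrt p\log(2p)\le Cp$. ∎

### C.6 Proof of Lemma 4

Let $p=3L$. The vector $y=\alpha^m\mathbf 1/T$ satisfies $Gy=\alpha^m\mathbf 1\ge A^nx$ for $n\ge m$, and has mass $N\alpha^m/T$. If $m+1\le TM/N$, this mass is at most $M/(m+1)\le M\lambda_p(m)$, and we are done.

Otherwise $T<(m+1)N/M$. We construct a second candidate of mass at most $CM\lambda_p(m)$, and then take the lighter of the two. Put
$$k=\lfloor m/2\rfloor,\qquad\lambda=\lambda_p(k)\le4\lambda_p(m),\qquad v=Gx,\qquad b=(A^kx-e\lambda v)_+ .$$
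Write $f=A^kx/v$ on the support of $v$. Lemma 2 gives
$$\|b\|_2^2\le\sum_{i:f_i>e\lambda}v_i^2f_i^2\le(e\lambda)^{2-p}\sum_iv_i^2f_i^p\le e^{2-p}\lambda^2\|v\|_2^2 .$$
Since $\|v\|_2\le T\sqrt M$ and $e^{1-p/2}\le(M/N)^{3/2}$,
$$\|b\|_2\le\lambda(m+1)M/\sqrt N. \tag{A.4}$$

Define
$$y'=\sum_{l\ge k}\big|(I-A^2)^2A^lb\big| .$$
The spectral theorem gives $\|(I-A^2)^2A^l\|_{2\to2}\le C/(l+1)^2$. By A.4,
$$\|y'\|_1\le\sqrt N\,\|y'\|_2\le\frac{C\sqrt N\,\|b\|_2}{k+1}\le C\lambda M .$$
For $l\ge k$, telescoping gives
$$(I-A^2)A^lb=\sum_{j\ge0}(I-A^2)^2A^{l+2j}b\le y' .$$
Since $b\ge0$, it follows that
$$A^lb\le(I+A)A^lb=G(I-A^2)A^lb\le Gy' .$$
For $n\ge m$ we have $n-k\ge k$. Using $Av\le v$,
$$A^nx\le A^{n-k}(e\lambda v+b)\le G(e\lambda x+y').$$
The second candidate is $e\lambda x+y'$. ∎

### C.7 Proof of Theorem 1

Scale $\beta$ to $\mathbf 1$. Fix $w\ge0$ and $x_\tau\in\mathcal X_M$, and let $u=Gw$. We must bound $\sum_\tau\langle x_\tau,A^\tau w\rangle$. This sum is at most $\|u\|_1$, so we may assume $M'<N$.

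Let $S$ index the $M'$ largest entries of $u$, and let $U=\sum_{i\in S}u_i$. Then $u\le U/M'$ outside $S$.

**Step 1: decomposition at the first exit from $S$.** Define
$$\phi_0=\mathbf 1_S\odot w,\qquad w_0=w-\phi_0,$$
and, for $s\ge1$,
$$\phi_s=\mathbf 1_S\odot A\phi_{s-1},\qquad w_s=A\phi_{s-1}-\phi_s .$$
These vectors are nonnegative. Each $\phi_s$ is supported on $S$, and each $w_s$ vanishes on $S$. By induction,
$$A^\tau w=\phi_\tau+\sum_{s=0}^\tau A^{\tau-s}w_s. \tag{A.5}$$
Summing over $\tau$ gives $u=\sum_\tau\phi_\tau+v$, where $v=G\sum_sw_s\ge0$. Hence
$$\sum_\tau\langle x_\tau,\phi_\tau\rangle\le\sum_\tau\|\phi_\tau\|_1\le U. \tag{A.6}$$
Outside $S$, we have $v\le u\le U/M'$. On $S$, we have $v=Av\le\alpha\|v\|_\infty$. Since $\alpha<1$,
$$\|v\|_\infty\le U/M'. \tag{A.7}$$

**Step 2: recent exits.** Call a pair $s\le\tau$ *recent* if $\tau-s+1\le\varepsilon s$. Each $s$ belongs to at most $\varepsilon s$ recent pairs, and each such pair contributes
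$$\langle x_\tau,A^{\tau-s}w_s\rangle\le\|w_s\|_1\le\|\phi_{s-1}\|_1-\|\phi_s\|_1 .$$
By summation by parts, their total is at most
$$\varepsilon\sum_{s\ge1}s\big(\|\phi_{s-1}\|_1-\|\phi_s\|_1\big)=\varepsilon\sum_{s\ge0}\|\phi_s\|_1\le\varepsilon U. \tag{A.8}$$

**Step 3: older exits.** For any other pair, $n=\tau-s$ satisfies $(1+\varepsilon)(n+1)>\varepsilon(\tau+1)$. Therefore
$$n\ge m_\tau:=\lfloor\varepsilon(\tau+1)/2\rfloor .$$
Let $y_\tau$ be the vector given by Lemma 4 for $x_\tau$ and $m_\tau$. By symmetry and A.7, the older pairs at time $\tau$ contribute
$$\sum_{s\ \mathrm{older}}\langle A^{\tau-s}x_\tau,w_s\rangle\le\Big\langle Gy_\tau,\sum_sw_s\Big\rangle=\langle y_\tau,v\rangle\le\frac U{M'}\|y_\tau\|_1 .$$
The sequence $m_\tau$ takes each value at most $3/\varepsilon$ times. Lemma 3, with $p=3L$ and $D=N/M$, then gives $\sum_\tau\|y_\tau\|_1\le CM\Sigma/\varepsilon$.

Adding this contribution to A.6 and A.8 and dividing by $U$ proves Eq. 4. The two consequences follow by taking $\varepsilon=1$, and by replacing $\varepsilon$ with $\varepsilon/2$. ∎

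### C.8 Proof of Theorem 2

Fix $w\ge0$, $w\ne0$, and let $u=Gw$. Put
$$w'=w+\frac{\varepsilon\|u\|_\infty}{\Lambda T}\mathbf 1,\qquad u'=Gw'=u+\frac{\varepsilon\|u\|_\infty}{\Lambda}\mathbf 1 .$$
Since $N\beta_{\max}/\Lambda\le\beta_{\min}$,
$$\operatorname{Top}_{M'}(\beta\odot u')\le(1+\varepsilon)\operatorname{Top}_{M'}(\beta\odot u). \tag{A.9}$$

Let $D=2\Lambda/\varepsilon$ and $p=3\log(eD)$. Then $\max u'\le D\min u'$. For every $i$, it follows that
$$\sum_j\pi_ju_j'^2\le\Lambda D^2\pi_iu_i'^2\le e^p\pi_iu_i'^2 .$$
Keeping one term in Lemma 2 gives $A^\tau w'\le e\lambda_p(\tau)u'$.

Stationarity gives $\langle\pi,u'\rangle=T\langle\pi,w'\rangle$, so $T\|w'\|_\infty\le\Lambda\max u'\le D^2\min u'$. Consequently,
$$A^\tau w'\le d_\tau u',\qquad d_\tau=\min\{e\lambda_p(\tau),\,D^2\alpha^\tau/T\}.$$
By Lemma 3, $\sum_\tau d_\tau\le Cp^{3/2}$.

Given $x_\tau\in\mathcal X_M$, define
$$x=\sum_\tau x_\tau\odot\frac{A^\tau w'}{u'} .$$
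We have $0\le x\le\mathbf 1$ because $\sum_\tau A^\tau w'=u'$. Also $\|x\|_1\le CMp^{3/2}\le M'$. Thus $x\in\mathcal X_{M'}$, and
$$\sum_\tau\langle x_\tau,\beta\odot A^\tau w\rangle\le\langle x,\beta\odot u'\rangle\le\operatorname{Top}_{M'}(\beta\odot u').$$
Now use A.9. The last assertion follows from $\varepsilon=1$ and Eq. 3. ∎

### C.9 Proof of Proposition 3

Take $\beta=\mathbf 1$. Since $P^\top\mathcal X_M\subseteq\mathcal X_M$,
$$\operatorname{Top}_M(A^\tau w)\le\alpha^\tau\operatorname{Top}_M(w)\le\alpha^\tau\operatorname{Top}_M(Gw).$$
This gives the bound $T$. The numerator of Eq. 2 is also at most $\|Gw\|_1\le(N/M)\operatorname{Top}_M(Gw)$.

For the lower bound, take $M$ directed cycles of length $n=\lfloor N/M\rfloor$, with loops on any remaining arms. Let $w$ mark one arm in each cycle. The numerator is $MT$ and the denominator is $M/(1-\alpha^n)$. Their ratio is at least
$$T(1-e^{-n/T})\ge(1-e^{-1})\min\{n,T\}\ge\tfrac14\min\{N/M,T\}.\qquad∎$$

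### C.10 Proof of Theorem 3

For $M'=M$, the ratio in Eq. 2 is at least one for every $w$. We may therefore assume that $L$ exceeds a large constant. Set
$$\ell=\lfloor\log_{16}(N/M)\rfloor,\qquad J=\min\{\ell,\lfloor\log_4(T/(2\ell))\rfloor\},\qquad q_j=4^j\ell/T,\qquad F=2^\ell q_J .$$
Since $T/(2\ell)\ge T/L\ge\sqrt T$, we have $J\ge c\min\{\log T,L\}$. Also $q_J\le1/2$, and $q_j\le1/8$ for $j<J$.

**Step 1: a chain on groups.** The groups are a target $o$, a reservoir $\partial$, and pairs $(j,k)$ with $0\le j<J$ and $1\le k\le\ell$. Identify every $(j,0)$ with $o$. Give the groups the integer sizes
$$n_{(j,k)}=2^{\ell-k}\ \ (k\ge1),\qquad n_o=\lceil2F\rceil,\qquad n_\partial=FT=2^\ell4^J\ell .$$
Their sum is at most $(\ell+1)2^\ell+\ell8^\ell\le16^\ell\le N/M$.

Put symmetric conductance $2q_j2^{\ell-k}$ between $(j,k)$ and $(j,k-1)$, and conductance $F$ between $o$ and $\partial$. For $\xi\ne\eta$, let $R(\xi,\eta)$ be the conductance divided by $n_\xi$. Put the remaining probability on $R(\xi,\xi)$. The resulting moves are as follows.

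- From $(j,k)$, the chain moves toward $o$ with probability $2q_j$. If $k<\ell$, it moves away with probability $q_j$.
- From $o$, it moves to $\partial$ with probability $q_*=F/n_o\in[\min\{F,1/4\},1/2]$. Its total probability of leaving $o$ is at most $4q_*/3$.
- From $\partial$, it moves to $o$ with probability $1-\alpha$.

Thus $R$ is stochastic, and $q_*\ge q_j$ for $j<J$.

Replace each group $\xi$ by $Mn_\xi$ arms. For arms $i\in\xi$ and $i'\in\eta$, set $P_{ii'}=R(\xi,\eta)/(Mn_\eta)$, and give unused arms loops. This $P$ is symmetric and stochastic, and it acts as $R$ on functions constant on groups.

Let $w$ be the indicator of the target group. Every group has at least $M$ arms, so the ratio in Eq. 2 equals
$$\frac{\sum_\tau\alpha^\tau\max_\xi R^\tau(\xi,o)}{\max_\xi g(\xi)},\qquad g=(I-\alpha R)^{-1}\mathbf 1_o. \tag{A.10}$$

**Step 2: the steady state.** Away from $o$ we have $g=\alpha Rg$, so $g$ is largest at $o$. The equation at the reservoir gives $g(\partial)=\alpha g(o)/(1+\alpha)\le g(o)/2$. Hence
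$$g(o)\le1+(1-q_*)g(o)+q_*g(o)/2,$$
and $\max g\le2/q_*$.

**Step 3: separated arrivals.** Let $k\in[\ell/4,\ell/2]$ be a multiple of $\lceil8\sqrt\ell\rceil$. Consider the walk $X_t$ on $\mathbb Z$ that starts at $k$, steps down with probability $2q_j$, steps up with probability $q_j$, and otherwise holds.

By Wald's identities, its hitting time of $0$ has mean $k/q_j$ and variance at most $3k/q_j^2$. Since $2^{X_t}$ is a martingale, the walk reaches $\ell$ before $0$ with probability at most $2^{-\ell/2}$. Outside that event, it agrees until hitting $0$ with the chain started at $(j,k)$. By Chebyshev's inequality, the chain's hitting time $H$ of $o$ satisfies
$$\Pr\big(|H-k/q_j|\le3\sqrt\ell/q_j\big)\ge1-\tfrac16-2^{-\ell/2}\ge\tfrac12 .$$

Define the windows
$$\mathcal W_{j,k}=\big[(k-3\sqrt\ell)/q_j,\ (k+4\sqrt\ell)/q_j\big].$$
For fixed $j$, they are disjoint and lie in $4^{-j}T\,[1/5,3/5]$. Hence all windows are disjoint and lie in $(0,T]$, where $\alpha^\tau\ge1/4$. There are at least $cJ\sqrt\ell$ of them.

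For each integer $0\le s\le1/(2q_*)$, the chain stays at $o$ for $s$ steps after $H$ with probability at least $1-4q_*s/3\ge1/3$. There are at least $1/(2q_*)$ such integers, and $1/(2q_*)\le\sqrt\ell/q_j$. Therefore
$$\sum_{\tau\in\mathcal W_{j,k}}\alpha^\tau R^\tau((j,k),o)\ge\frac14\cdot\frac12\cdot\frac13\cdot\frac1{2q_*}=\frac1{48q_*}.$$
Summing over the windows shows that A.10 is at least $cJ\sqrt\ell$, as required.

**Step 4: a single arm.** If $T\ge N/M$, then $2F\le2\ell8^\ell/16^\ell\le1$, so the target has exactly $M$ arms. Their columns in $P$ are identical. For any one of them, $A^\tau e_i=A^\tau w/M$ for $\tau\ge1$. Thus $\operatorname{Top}_M(Ge_i)\le1+2/q_*\le3/q_*$, while each window still contributes at least $1/(48q_*)$ to the numerator.

**Step 5: an unweighted graph.** Take $M=1$ and $T=N=16^\ell$. All entries of $R$ are multiples of $1/T$, and all group sizes divide $n_\partial$. Hence $dP$ is an integer matrix for $d=Tn_\partial\le N^2$.

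On $\{1,\dots,N\}\times\mathbb Z_d$, join $(i,a)$ to $(i',b)$ when $(a+b)\bmod d<dP_{ii'}$. This graph is undirected and $d$-regular, with loops counted once. Its random walk acts as $P$ on functions of the first coordinate, so the lower bound is preserved. It has at most $N^3$ vertices, which changes the logarithm by a constant factor only. ∎

## D LIMITATIONS

Corollary 1 is sharp in $N$, $M$ and $M'$ after maximizing over the memory. For a prescribed memory, the bounds on $\Gamma(M,M)$ in Theorems 1 and 3 match once $T\ge\max\{L^2,e^{\sqrt L}\}$. We have not determined the order for shorter memories, or the best dependence on $\varepsilon$. The constants are not optimized.

Unit row sums are needed for polylogarithmic bounds that are independent of memory. If arms may leak at different rates, take $A$ diagonal with $A_{ii}=1-2^{-i}$, and let $w_i=2^{-i}$. Then $Gw=\mathbf 1$, while each range $2^{i-1}<\tau\le2^i$ contributes at least $1/8$ to the numerator. Hence $\Gamma(1,1)\ge N/8$.

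Finally, the approximation guarantee for PAI concerns seasonal instances. For general monotone arms, we prove a bound on the optimal value, and we do not claim that PAI attains it.
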